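\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Ec}{E_{\textnormal{c}}}
\newcommand{\Enc}{E_{\textnormal{nc}}}
\newcommand{\Er}{E_{\textnormal{r}}}
\newcommand{\Esp}{E_{\textnormal{sp}}}
\newcommand{\Rcr}{R_{\textnormal{cr}}}
\newcommand{\Db}{D_{\textnormal{b}}}
\newcommand{\bR}{\mathbf{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Price of Causal State Information in Error Exponents on
Bipartite Networks With State-Cognizant Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bipartite network whose state is available to all terminals is known to
have the same capacity region whether the encoders learn the state causally
or noncausally. For finite alphabets and IID states, we ask how much of this
equivalence extends to error exponents. If all rates are reduced by a
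fraction $\theta$, then causal encoders can retain a fraction $\theta$ of the
noncausal exponent, provided that this exponent does not exceed the smallest
rate. They can always retain a fraction $\theta/2$. A family of interference
channels shows that the fraction $\theta$ cannot be improved for any
$\theta$. Without a rate reduction, the causal exponent of a two-user
interference channel can be zero while the noncausal one is arbitrarily
large. The exponents can differ even on a single-user channel. For such
channels, at rates above the critical rate, we find for every state law the
best possible upper bound on the noncausal exponent in terms of the causal
one.
\end{abstract}

\section{Introduction}
Whether an encoder gains from knowing future channel states is an old
question. For independent and identically distributed (IID) states, Shannon
\cite{Shannon} found the single-user capacity with causal state information,
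and Gel'fand and Pinsker \cite{GP} found it with noncausal state information.
The latter can be larger, but not if the receiver also knows the state; see,
e.g., \cite[Theorem~1]{Jafar}. Lapidoth, Ni, and Wang \cite{LNW} recently
extended this equality to every \emph{bipartite} network, i.e., every network
in which no node both transmits and receives.

Finer measures of performance have been studied on the single-user channel.
Error exponents were derived by Erez and Zamir \cite{EZ} for modulo-additive
channels with causal state information, and by Moulin and Wang \cite{MW} for
noncausal state information. For noncausal sphere-packing bounds see Tyagi
and Narayan \cite{TN} and the work cited there. Tomamichel and Tan \cite{TT}
found second-order rates when both ends know the state. (Yao and Jafar
\cite{YJ} compare causal and noncausal encoders in a different model, with
non-signaling assistance.) We know of no earlier worst-case comparison of the
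causal and noncausal error exponents when all terminals know the state.

The proof in \cite{LNW} invites such a comparison. It turns a noncausal code
of blocklength $n$ into a causal code of blocklength $(1+2\delta)n$, and for
large $n$ it at most triples any fixed target error probability. But the
causal code fails when some state occurs too rarely, and this event has an
exponent of order at most $\delta^2$, however good the noncausal code may be.
Could a better conversion preserve exponentially small error probabilities?

We show that none can, and we quantify the loss. Let the state be IID, and
let $\Ec(\bR)$ and $\Enc(\bR)$ be the best causal and noncausal exponents at
the rate vector $\bR$. Without computing either exponent, we prove
(Theorem~\ref{thm:lower}) that every bipartite network satisfies
\begin{equation}\label{eq:intro}
\Ec\bigl((1-\theta)\bR\bigr)\ge\theta\,\Enc(\bR),\qquad 0<\theta<1,
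\end{equation}
provided that $\Enc(\bR)$ does not exceed the smallest rate. We then
construct interference channels showing that the factor $\theta$ is best
possible for every $\theta$ (Theorem~\ref{thm:example}). Under this proviso,
the worst-case factor by which the blocklength must grow to preserve the error
probability on the exponential scale is thus exactly $2$. Without the proviso
we only show that it lies between $2$ and $3$.

At equal rates, $\Ec$ can be zero and $\Enc$ arbitrarily large, already with
two users. With one user the exponents can still differ, but there is a
threshold (Theorem~\ref{thm:single}). Let $p$ be the least probability of a
state, and consider rates above the critical rate. If $\Ec<-\log(1-p)$, then
$\Enc$ is at most an explicit function of $\Ec$ and $p$. This function is best
possible, and it diverges at the threshold.

\section{Problem Setup}
We use the model of \cite{LNW} with IID states. The network has $k$
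transmitters, $\ell$ receivers, and the law
$W(y_1,\ldots,y_\ell\,|\,x_1,\ldots,x_k,s)$. All alphabets are finite. The
states are drawn IID according to a probability mass function (PMF) $P_S$ of
support $\set{S}$. Given the inputs and the states, the outputs at different
times are independent and are governed by $W$. Logarithms are natural.

The messages $\{M_\sigma\}_{\sigma\in[1:\Sigma]}$ are independent of each
other and of the states, and $M_\sigma$ is uniform on $\set{M}_\sigma$.
Encoder~$a$ is given the messages indexed by a set $\set{I}_a$. Its Time-$i$
symbol is a function of these messages and of $S^i$ in a \emph{causal} code,
and of these messages and of $S^n$ in a \emph{noncausal} code. Decoder~$b$
observes $(Y_b^n,S^n)$ and forms a guess $\hat M_{b,\sigma}$ for every $\sigma$
in a set $\set{J}_b$. We write $\set{E}$ for the event that some guess is
wrong.

Let $\bR=(R_\sigma)_{\sigma\in[1:\Sigma]}$ have positive components, the
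smallest being $R_{\min}$. We define $\Ec(\bR)$ as the supremum of
\begin{equation}
\liminf_{n\to\infty}-\frac1n\log\Pr\{\set{E}\}
\end{equation}
over all sequences of causal codes with
$\liminf_{n}\frac1n\log|\set{M}_\sigma|\ge R_\sigma$ for every $\sigma$. We
define $\Enc(\bR)$ likewise with noncausal codes. Both are nonincreasing in
the rates, and $\Ec\le\Enc$.

Messages that have rates $\bR$ at blocklength $n$ have rates $\bR/\lambda$ at
blocklength $\lambda n$. Accordingly, we say that \emph{a stretch of
$\lambda\ge1$ suffices} at $\bR$ if
\begin{equation}
\lambda\,\Ec(\bR/\lambda)\ge\Enc(\bR).
\end{equation}

\section{Main Results and Proofs}

\subsection{A Lower Bound for Every Network}

\begin{theorem}\label{thm:lower}
For every bipartite network with IID states and state-cognizant receivers,
every $\bR$, and every $\theta\in(0,1)$,
\begin{equation}
\Ec\bigl((1-\theta)\bR\bigr)\ge
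\theta\min\left\{\Enc(\bR),\ \frac{\Enc(\bR)+R_{\min}}{2}\right\}.
\end{equation}
In particular, a stretch of $3$ always suffices, and a stretch of $2$
suffices if $\Enc(\bR)\le R_{\min}$.
\end{theorem}

The idea is to run many short noncausal codes on the actual state sequence
and to send each symbol late: at a time when the same state recurs and the
states that the symbol depends on have been revealed. Only a few symbols are
never sent, whatever the state sequence, so atypical states cause no failure
of their own. Moving symbols between times of equal state is the device of
\cite{LNW}, where a fixed typical sequence is imitated. The short codes are
protected by an outer code, following Forney \cite{Forney}, whose analysis of
concatenation also exhibits the factor $\theta$.

\begin{IEEEproof}
We may assume that $\Enc(\bR)>0$. Fix $0<E<\Enc(\bR)$. For large $n$, set
\begin{equation}
m=\lfloor n^{1/3}\rfloor,\quad N=\lfloor n/m\rfloor,\quad
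N'=N-m|\set{S}|,\quad K=\lceil(1-\theta)N\rceil,\quad d=N'-K,
\end{equation}
so $md/n\to\theta$ and $N/n\to0$. Only the first $mN$ times are used. They are
divided into $N$ consecutive blocks of length $m$, and $\mathbf{S}_j$ denotes
the states in Block~$j$.

There is a noncausal \emph{inner} code of blocklength $m$ and error
probability at most $e^{-mE}$ whose message sets $\set{U}_\sigma$ satisfy
$|\set{U}_\sigma|\ge A_\sigma$, where $A_\sigma$ is a power of two and
$\frac1m\log A_\sigma\to R_\sigma$. Let $\epsilon(\mathbf{s})$ be its error
probability given the state sequence $\mathbf{s}$.

Since $A_\sigma\ge N$ for large $n$, we can let $M_\sigma$ index a codeword
$(c_{\sigma,1},\ldots,c_{\sigma,N})$ of a Reed--Solomon code of dimension $K$
over the field of size $A_\sigma$. Its rate tends to $(1-\theta)R_\sigma$. Draw
independent, uniformly random injections $\pi_{\sigma,j}$ from this field into
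$\set{U}_\sigma$, and reveal them to all terminals. The inner messages of
Block~$j$ are $U_{\sigma,j}=\pi_{\sigma,j}(c_{\sigma,j})$. All inner messages
are uniform, and they are independent of each other and of the states. For
$i$ in Block~$j$, let $\tilde x_{a,i}$ be the symbol that the inner
Encoder~$a$ would send at Time~$i$ given its inner messages and
$\mathbf{S}_j$.

Let $\kappa(i)$ be the $m$-th time after $i$ at which the state equals $S_i$,
if there is such a time in $[1:mN]$. The map $\kappa$ is injective, and it is
undefined for at most $m|\set{S}|$ indices. Encoder~$a$ sends $\tilde x_{a,i}$
at Time~$\kappa(i)$ and a fixed symbol at all other times. This is causal:
the states up to any given time determine whether that time equals
$\kappa(i)$, and for which $i$, and the block containing $i$ has ended by then
because $\kappa(i)\ge i+m$.

Let $\set{G}$ consist of the first $N'$ blocks on which $\kappa$ is everywhere
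defined. It is a function of $S^n$. For each $j\in\set{G}$, Decoder~$b$ applies
its inner decoder to $\mathbf{S}_j$ and to the outputs $Y_{b,\kappa(i)}$ with
$i$ in Block~$j$. Since $\kappa$ is injective and $S_{\kappa(i)}=S_i$, the
inner error events of these blocks are, given $S^n$, independent and of
probabilities $\epsilon(\mathbf{S}_j)$. Hence, for every fixed
$\set{T}\subseteq[1:N]$,
\begin{equation}\label{eq:blocks}
\Pr\{\set{T}\subseteq\set{G}\text{ and all blocks in $\set{T}$ are in error}\}
\le\mathbb{E}\prod_{j\in\set{T}}\epsilon(\mathbf{S}_j)\le e^{-mE|\set{T}|}.
\end{equation}

Fix $b$ and $\sigma\in\set{J}_b$. For $j\in\set{G}$, let $\hat c_j$ be the
preimage under $\pi_{\sigma,j}$ of Decoder~$b$'s guess of $U_{\sigma,j}$, or a
blank if there is none. The decoder picks a codeword that agrees with
$(\hat c_j)_{j\in\set{G}}$ in the most positions.

Condition on the messages, inner messages, states, and outputs, and suppose
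that $t$ of these $N'$ guesses are wrong. The injections remain independent,
and each is uniform subject to $\pi_{\sigma,j}(c_{\sigma,j})=U_{\sigma,j}$.
The $t$ wrong symbols $\hat c_j$ are therefore independent, and each equals any
given field element with probability at most $1/(A_\sigma-1)$.

An error requires a wrong codeword that agrees with $\hat c$ on some
$\set{V}\subseteq\set{G}$ of size $N'-t$. Such a set contains at most $K-1$
correct positions. Thus $N'-t\le K-1+t$, and $t>d/2$. If $t\le d$, fix such a
set $\set{V}$ and choose $K$ of its positions, including all the correct ones.
The symbols there determine at most one codeword, which the other $d-t$
symbols in $\set{V}$ match with probability at most $(A_\sigma-1)^{-(d-t)}$.
There are at most $2^N$ choices of $\set{V}$, and at most $2^N$ choices of
$\set{T}$ in \eqref{eq:blocks}, so
\begin{equation}
\Pr\{\hat M_{b,\sigma}\ne M_\sigma\}\le
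4^N\sum_{d/2<t\le N}e^{-mEt}\,(A_\sigma-1)^{-(d-t)^+}.
\end{equation}
The exponent of the right-hand side is at least
\begin{equation}
\min_{\tau\ge\theta/2}\bigl\{\tau E+(\theta-\tau)^+R_\sigma\bigr\}
=\theta\min\bigl\{E,\,(E+R_\sigma)/2\bigr\}.
\end{equation}
We sum over $(b,\sigma)$, fix injections that do at least as well as the
average, and let $E\uparrow\Enc(\bR)$. The claims about the stretch are the
cases $\theta=2/3$ and $\theta=1/2$.
\end{IEEEproof}

\subsection{Networks That Meet the Bound}

\begin{theorem}\label{thm:example}
With IID states and state-cognizant receivers, the following hold.
\begin{enumerate}
\item For every $\varepsilon>0$ there are an interference channel, with
uniform states and a number of users and states depending on $\varepsilon$,
and a rate vector $\bR$ such that $0<\Enc(\bR)\le R_{\min}$ and
\begin{equation}\label{eq:tight}
\Ec\bigl((1-\theta)\bR\bigr)\le(\theta+\varepsilon)\,\Enc(\bR),
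\qquad 0\le\theta<1.
\end{equation}
Hence no stretch below $2$ suffices on all networks.
\item For every $P_S$ with $|\set{S}|\ge2$ and every $E>0$ there are a
two-user interference channel with input alphabets of size $8$ and a rate
pair $\bR$ such that $\Enc(\bR)\ge E$ and
\begin{equation}
\Ec(\bR)=\lim_{\theta\downarrow0}\Ec\bigl((1-\theta)\bR\bigr)=0.
\end{equation}
\end{enumerate}
\end{theorem}

In these channels the state exposes one receiver to rare erasures. Noncausal
encoders see who will be exposed and when, and they protect that user. Causal
encoders do not know which receiver will be exposed at the end of the block.
To be safe they must deliver all messages before the end, and the sum rate
leaves no room for this.

\begin{IEEEproof}
Let $k\ge2$, $L\ge3$, and $B>0$. Partition $\set{S}$ into nonempty classes
$\set{S}_1,\ldots,\set{S}_k$, and let $\eta=\min_aP_S(\set{S}_a)$. There are $k$
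users, and $M_a$ is given only to Encoder~$a$ and is intended only for
Decoder~$a$. The inputs lie in the field $\mathbb{F}$ of size $2^L$. When the
state is in $\set{S}_a$,
\begin{equation}
Y_b=X_1+\cdots+X_k\quad(b\ne a),\qquad
Y_a=\begin{cases}X_a&\text{with probability }1-e^{-B},\\
\text{an erasure}&\text{with probability }e^{-B}.\end{cases}
\end{equation}
(For $k=2$ and no erasures, this is a Z channel of alternating direction, as
in \cite{SGJ}.) Let every component of $\bR$ equal
$R=\frac1k\log|\mathbb{F}|$, and set $\delta=1-1/k-1/L>0$. We show that
\begin{equation}\label{eq:ncbounds}
\delta B-\log2\le\Enc(\bR)\le B+\log\frac1\eta
\end{equation}
and that, for $0\le\theta<1$,
\begin{equation}\label{eq:cbounds}
\Ec\bigl((1-\theta)\bR\bigr)\le
\begin{cases}\theta B+\theta\log(1/\eta),&k=2,\\
\theta B+\log(1/\eta),&k\ge3.\end{cases}
\end{equation}

The upper bound in \eqref{eq:ncbounds} holds because Decoder~$1$ receives only
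erasures with probability at least $(\eta e^{-B})^n$.

For the lower bound, let each message consist of $r=\lfloor n/k\rfloor$ field
symbols, and let $\set{T}_a$ be the set of times at which the state is in
$\set{S}_a$. An encoder sends $0$ unless we say otherwise. Suppose first that
$|\set{T}_a|\le n-r$ for all $a$. Call a time \emph{safe} for User~$a$ if it
lies outside $\set{T}_a$. Each user has at least $r$ safe times, and each of the
$n\ge kr$ times is safe for at least one of any two users. By Hall's theorem,
the users can be allotted disjoint sets of $r$ safe times each. They send
their messages there uncoded, and no error occurs.

Suppose next that $|\set{T}_a|>n-r$ for some $a$. Since
$2^n|\mathbb{F}|^{\delta n}\le|\mathbb{F}|^{n-r}$, the Gilbert--Varshamov bound
provides a systematic linear code of length $n$, dimension $r$, and minimum
distance greater than $\delta n$. Permute its coordinates so that all $n-r$
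parity positions lie in $\set{T}_a$. Encoder~$a$ sends its message in the $r$
systematic positions. In the parity positions it sends the parity symbols
that result when the message symbols outside $\set{T}_a$ are replaced by $0$.
The other encoders send their messages uncoded in disjoint sets of $r$ parity
positions, which is possible because $(k-1)r\le n-r$.

Each Decoder~$b\ne a$ observes the systematic symbols in $\set{T}_a$ free of
interference. It computes the parity symbols, subtracts them, and recovers
$M_b$. Decoder~$a$ observes its symbols outside $\set{T}_a$ perfectly, and it
recovers the rest unless there are more than $\delta n$ erasures. This has
probability at most $2^ne^{-B\delta n}$, which proves \eqref{eq:ncbounds}.

We turn to \eqref{eq:cbounds}. Consider causal codes of rates
$(1-\theta)\bR$, fix $\gamma\in(\theta,1)$, and let
$\nu=\lfloor(1-\gamma)n\rfloor$. Let $\set{A}=\set{S}^\nu$ if $k=2$, and
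$\set{A}=\set{S}_1^\nu$ otherwise. Condition on $S^\nu=s^\nu$ for some
$s^\nu\in\set{A}$. By causality, $X_a^\nu$ is then a function of $M_a$. We
claim that, under this conditioning,
\begin{equation}\label{eq:sum}
\sum_{b=1}^kI(M_b;Y_b^\nu)\le\nu\log|\mathbb{F}|.
\end{equation}
By data processing, it is enough to prove this without erasures. If $k=2$,
let $V_a$ consist of the symbols of $X_a^\nu$ at the $\nu_a$ times with states
in $\set{S}_a$. Then $H(Y_1^\nu|M_1)=H(V_2)$, so
\begin{equation}
I(M_1;Y_1^\nu)\le H(V_1)+\nu_2\log|\mathbb{F}|-H(V_2).
\end{equation}
Adding the symmetric inequality gives \eqref{eq:sum}. If $k\ge3$, then
$I(M_1;Y_1^\nu)=H(X_1^\nu)$, and all other decoders observe
$Z^\nu=X_1^\nu+\cdots+X_k^\nu$. By the independence of the messages,
\begin{equation}
\sum_{b\ge2}I(M_b;Z^\nu)\le I(M_2,\ldots,M_k;Z^\nu)=H(Z^\nu)-H(X_1^\nu),
\end{equation}
and \eqref{eq:sum} again follows.

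By \eqref{eq:sum}, some $b$, depending on $s^\nu$, has
$I(M_b;Y_b^\nu)\le\nu R$. With probability at least $(\eta e^{-B})^{n-\nu}$,
all remaining states are in $\set{S}_b$ and all remaining outputs of
Receiver~$b$ are erased. The remaining states and erasures are independent of
$(M_b,Y_b^\nu)$. On this event, Fano's inequality thus bounds the error
probability of Decoder~$b$ from below by
\begin{equation}
1-\frac{\nu R+\log2}{\log|\set{M}_b|}\ge\frac{\gamma-\theta}{1-\theta}-o(1),
\end{equation}
uniformly in $s^\nu$. For large $n$, therefore, $\Pr\{\set{E}\}$ is at least a
positive constant times $\Pr\{S^\nu\in\set{A}\}(\eta e^{-B})^{n-\nu}$. The
probability of $\set{A}$ is $1$ if $k=2$ and at least $\eta^\nu$ otherwise.
Letting $\gamma\downarrow\theta$ proves \eqref{eq:cbounds}.

Part~2 follows with $k=2$, $L=3$, and $B=6(E+\log2)$. For Part~1 take $k$
equiprobable states, with $k$ so large that $(1-3/k)(1+\varepsilon/2)\ge1$.
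Choose $B\ge k\log2$ with $\log k\le(\varepsilon/2)(1-3/k)B$, and then
$L\ge k$ with $R\ge B+\log k$. By \eqref{eq:ncbounds},
$(1-3/k)B\le\Enc(\bR)\le R$, and \eqref{eq:cbounds} yields \eqref{eq:tight}.
With $\theta=1-1/\lambda$ we obtain
$\lambda\Ec(\bR/\lambda)\le(\lambda-1+\lambda\varepsilon)\Enc(\bR)$, which is
below $\Enc(\bR)$ if $\lambda<2$ and $\varepsilon$ is small.
\end{IEEEproof}

The rate pair in Part~2 lies on the boundary of the capacity region. The
limit in Part~2 shows that, on that one channel, the ratio $\Enc/\Ec$ is also
unbounded in the interior.

\subsection{The Single-User Channel}

We now consider one transmitter, one receiver, and one message. For a
discrete memoryless channel $V$ with input alphabet $\set{X}$, let
\begin{equation}\label{eq:G}
G(\rho;V)=\max_{P_X}\;-\log\sum_y\Bigl(\sum_xP_X(x)V(y|x)^{1/(1+\rho)}
\Bigr)^{1+\rho},\qquad\rho\ge0.
\end{equation}
We use three known facts.
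\begin{itemize}
\item[(F1)] The R\'enyi capacity $G(\rho;V)/\rho$ lies in $[0,\log|\set{X}|]$
and is continuous and nonincreasing in $\rho>0$ \cite[Lemma~3]{Nak}. The
function $G$ is additive over parallel channels \cite{Gallager}.
\item[(F2)] For every $\rho\in[0,1]$, some code of blocklength $n$ with
$|\set{M}|$ messages has error probability at most
$(|\set{M}|-1)^\rho e^{-nG(\rho;V)}$ \cite{Gallager}.
\item[(F3)] If $0<R'<R$, then no sequence of codes of asymptotic rate at least
$R$ has an exponent above $\sup_{\rho\ge0}\{G(\rho;V)-\rho R'\}$, even with
perfect output feedback. This is the sphere-packing bound \cite{SGB}. The
feedback version was proved by Nakibo\u{g}lu, following Augustin
\cite[Theorem~1 and the discussion after it]{Nak}.
\end{itemize}

Write $G_s(\rho)=G(\rho;W(\cdot|\cdot,s))$. For $h\in\mathbb{R}^{\set{S}}$ and
a PMF $Q$ on $\set{S}$, let
\begin{equation}
Q\cdot h=\sum_sQ(s)h_s,\qquad\Lambda(h)=-\log\sum_sP_S(s)e^{-h_s}.
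\end{equation}
Shannon's strategy channel has the maps $u\colon\set{S}\to\set{X}$ as inputs,
the pair $(y,s)$ as output, and the law $P_S(s)W(y|u(s),s)$. Its function
\eqref{eq:G} is $\Lambda\bigl((G_s(\rho))_s\bigr)$, because the sum in
\eqref{eq:G} depends only on the marginal laws of the $u(s)$, which can be
chosen separately. Define
\begin{equation}
\Esp(R)=\sup_{\rho\ge0}\Lambda\bigl((G_s(\rho)-\rho R)_s\bigr),
\end{equation}
and define $\Er(R)$ likewise with $\rho$ restricted to $[0,1]$. If the two
agree at one rate, they agree at all larger rates. The \emph{critical rate}
$\Rcr$ is the infimum of the positive rates at which they agree.

Every code for the strategy channel is a causal code. Conversely, every
causal code is a feedback code for the strategy channel, since past states
are part of the past outputs. By (F2), (F3), and the continuity of $\Er$,
\begin{equation}\label{eq:Ec}
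\Ec(R)=\Er(R)=\Esp(R),\qquad R>\Rcr.
\end{equation}

Assume that $|\set{S}|\ge2$, and let $p=\min_sP_S(s)\le1/2$ and
$E^*=-\log(1-p)$. For $0\le E<E^*$, define $q\in[p,1)$ and $B\ge0$ by
\begin{equation}\label{eq:qB}
\Db(q\|p)=E,\qquad 1-p+pe^{-B}=e^{-E},
\end{equation}
where $\Db$ is the binary relative entropy. Set
\begin{equation}
\Phi_p(E)=E+qB=E+q\log\frac{p}{e^{-E}-1+p},
\end{equation}
and set $\Phi_p(E)=\infty$ for $E\ge E^*$. On $[0,E^*)$ this function is
continuous and increasing. It satisfies $\Phi_p(E)/E\to2$ as $E\downarrow0$,
and it diverges as $E\uparrow E^*$.

\begin{theorem}\label{thm:single}
Fix $P_S$ with $|\set{S}|\ge2$. Every single-user channel with IID states of
law $P_S$ and a state-cognizant receiver satisfies
\begin{equation}\label{eq:single}
\Enc(R)\le\Phi_p\bigl(\Ec(R)\bigr),\qquad R>\Rcr.
\end{equation}
Moreover, for every $E>0$, the supremum of $\Enc(R)$ over all such channels
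and all $R>\Rcr$ with $\Ec(R)\le E$ equals $\Phi_p(E)$.
\end{theorem}

In particular, with a sufficiently biased binary state, $\Ec(R)$ can be
arbitrarily small while $\Enc(R)$ is arbitrarily large. If every $G_s$ were
concave, the minimax theorem would make the two exponents equal above $\Rcr$.
But $G_s$ need not be concave, as Gallager observed \cite{Gallager}. The next
lemma shows what the monotonicity in (F1) gives instead.

\begin{lemma}\label{lem}
Let $0<E<E^*$, with $q$ and $B$ as in \eqref{eq:qB}. Let
$\psi\colon(0,\infty)\to\mathbb{R}^{\set{S}}$ be bounded, continuous, and
componentwise nonincreasing, with $\Lambda(\rho\psi(\rho))<E$ for all
$\rho>0$. Then some PMF $Q$ satisfies $D(Q\|P_S)\le E$ and
$\rho\,Q\cdot\psi(\rho)\le qB$ for all $\rho>0$.
\end{lemma}

\begin{IEEEproof}
Let $\set{B}=\{Q\colon D(Q\|P_S)\le E\}$. Since $E<E^*$, every $Q\in\set{B}$
has full support. Furthermore,
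\begin{equation}\label{eq:ratio}
e^E\le\frac qp\qquad\text{and}\qquad\frac{Q(s)}{P_S(s)}\le\frac qp,
\quad Q\in\set{B},\ s\in\set{S}.
\end{equation}
The first inequality holds because $\Db(q\|p)\le\log(q/p)$. For the second,
apply data processing to the test that accepts $s$ with probability
$p/P_S(s)$ and rejects all other states. This gives
$\Db\bigl(pQ(s)/P_S(s)\,\|\,p\bigr)\le E$.

Extend $\psi$ continuously to $[0,\infty]$, and let
$g(\rho)=\min_{Q\in\set{B}}Q\cdot\psi(\rho)$, which is continuous and
nonincreasing. If $g(0)\le0$, a minimizer at $0$ proves the lemma. Otherwise,
let $\rho^*$ be the largest point of $[0,\infty]$ with $g(\rho^*)\ge0$, let $Q$
be a minimizer at $\rho^*$, and set
\begin{equation}
v_s=E+\log\frac{P_S(s)}{Q(s)},
\end{equation}
so $\Lambda(v)=E$. Since $Q$ has full support and $P_S$ is strictly feasible,
the Karush--Kuhn--Tucker conditions provide $\mu\ge0$ such that
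\begin{equation}\label{eq:KKT}
\psi_s(\rho^*)=g(\rho^*)+\mu v_s\quad(s\in\set{S}),\qquad\mu\,Q\cdot v=0.
\end{equation}

Every finite $\rho\le\rho^*$ satisfies $\mu\rho<1$. Otherwise $\rho'=1/\mu$
would be at most $\rho^*$, so $\rho'\psi(\rho')\ge v$ and
$\Lambda(\rho'\psi(\rho'))\ge E$, contrary to the hypothesis. Next,
$g(\rho^*)=0$. For finite $\rho^*$ this follows from continuity. For
$\rho^*=\infty$ the preceding observation forces $\mu=0$, and then
$\rho\,g(\infty)\le\Lambda(\rho\psi(\rho))<E$ for all $\rho$. Consequently,
$Q\cdot\psi(\rho)\le0$ whenever $\rho>\rho^*$.

It remains to consider a finite $\rho\le\rho^*$. By \eqref{eq:KKT} and
monotonicity,
\begin{equation}
\rho\psi(\rho)=tv+z,\qquad t=\mu\rho\in[0,1),\quad z\ge0,\quad t\,Q\cdot v=0.
\end{equation}
Let $c=1-e^{-E}=p(1-e^{-B})$ and $w_s=P_S(s)e^{-tv_s}$. The function
$F(\tau)=\sum_{s}P_S(s)e^{-\tau v_{s}}$ is convex with $F(0)=1$ and
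$F(1)=1-c$, so $F(t)\le1$. For each $s$, the function
$F(\tau)-ce^{-\tau v_s}$ is also convex, because $c<P_S(s)$. It is at most
$1-c$ at $\tau=0$ and at $\tau=1$, hence also at $\tau=t$. The hypothesis
states that $\sum_sw_se^{-z_s}>1-c$. Subtracting this from the two bounds on
$F(t)=\sum_sw_s$ yields
\begin{equation}\label{eq:key}
\sum_{s'}w_{s'}\bigl(1-e^{-z_{s'}}\bigr)\le c\min\{1,e^{-tv_s}\},
\qquad s\in\set{S}.
\end{equation}

Keeping only the term $s'=s$ shows that $1-e^{-z_s}\le c/p$, i.e., that
$z_s\le B$. By the concavity of $1-e^{-z}$, it follows that
$z_s\le(pB/c)(1-e^{-z_s})$. Also, by \eqref{eq:ratio},
$Q(s)/w_s=(Q(s)/P_S(s))^{1-t}e^{tE}\le q/p$. Using \eqref{eq:key} once more,
\begin{equation}
\rho\,Q\cdot\psi(\rho)=Q\cdot z
\le\frac qp\cdot\frac{pB}{c}\sum_sw_s\bigl(1-e^{-z_s}\bigr)\le qB,
\end{equation}
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:single}]
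We start with a form of the noncausal sphere-packing bound (cf.~\cite{TN}):
for every PMF $Q$ and all $0<R'<R$,
\begin{equation}\label{eq:ncsp}
\Enc(R)\le D(Q\|P_S)+\sup_{\rho\ge0}\Bigl\{\sum_sQ(s)G_s(\rho)-\rho R'\Bigr\}.
\end{equation}
Suppose first that $mQ(s)$ is an integer for all $s$, and let $n$ run through
the multiples of $m$. The states have type $Q$ with probability
$e^{-nD(Q\|P_S)-o(n)}$. Given any state sequence of this type, the code is one
of blocklength $n/m$ for the parallel combination of $mQ(s)$ copies of each
$W(\cdot|\cdot,s)$. Applying (F1) and (F3) to the best such sequence gives
\eqref{eq:ncsp}. For general $Q$, use rational approximations and a rate
between $R'$ and $R$. The difference in rates absorbs the approximation error,
because $0\le G_s(\rho)\le\rho\log|\set{X}|$.

To prove \eqref{eq:single}, we may assume that $\Ec(R)<E^*$. Fix
$E\in(\Ec(R),E^*)$. By \eqref{eq:Ec} and the continuity of $\Er$, some
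$R'\in(\Rcr,R)$ has $\Esp(R')<E$. By (F1), Lemma~\ref{lem} applies to
$\psi_s(\rho)=G_s(\rho)/\rho-R'$. With the resulting $Q$, \eqref{eq:ncsp}
gives $\Enc(R)\le E+qB=\Phi_p(E)$. Now let $E\downarrow\Ec(R)$.

We next construct channels that approach the bound. In the rarest state they
offer a choice between a few safe letters and many risky ones. The risky
letters are needed only if that state occurs unusually often, which a causal
encoder learns too late.

Fix $E\in(0,E^*)$, with $q$ and $B$ as in \eqref{eq:qB}, and a state $s_0$ of
probability $p$. For a large integer $L$, let
\begin{equation}
J_0=2^{L^2},\quad J_1=2^{L^2+L},\quad J=2^{L^4},\quad
R=\bigl(L^2+(1-q)L\bigr)\log2.
\end{equation}
There are $J_0$ safe and $J$ risky input letters. In State~$s_0$, a safe letter
is received intact, and a risky letter is erased with probability $e^{-B}$ and
is otherwise received intact. In every other state, the output is a
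deterministic function of the input that takes $J_1$ values. Below, $o(1)$
refers to $L\to\infty$.

A noncausal encoder with $\lceil e^{nR}\rceil$ messages counts the number
$n_0$ of occurrences of $s_0$. If $n_0\le qn$, then
$J_0^{n_0}J_1^{n-n_0}\ge e^{nR}$, and it can communicate without error. The
event $n_0>qn$ has probability at most $e^{-n\Db(q\|p)}=e^{-nE}$. On this
event the encoder uses a code over the risky letters at the $n_0$ times of
State~$s_0$. By (F2), the error probability can be made at most
$e^{n\rho R}(e^{-B}+J^{-\rho})^{n_0}$. For $\rho=1/(LR)$, both $\rho R$ and
$J^{-\rho}$ are $o(1)$. Hence
\begin{equation}\label{eq:nclarge}
\Enc(R)\ge E+qB-o(1)=\Phi_p(E)-o(1).
\end{equation}

For the causal exponent, consider an input PMF with mass $\alpha$ on the safe
letters. In State~$s_0$, the safe outputs and the erasure contribute to the sum
in \eqref{eq:G} at least
\begin{equation}
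\alpha^{1+\rho}J_0^{-\rho}+(1-\alpha)^{1+\rho}e^{-B}
\ge2^{-\rho}\min\{J_0^{-\rho},e^{-B}\}.
\end{equation}
Thus $G_{s_0}(\rho)\le\rho\log2+\max\{\rho\log J_0,B\}$. Let $R'=R-\log2$,
$h_s=G_s(\rho)-\rho R'$, and $\rho_0=B/\log J_0$. For $s\ne s_0$ we have
$h_s=\rho(qL+1)\log2$.

If $\rho\le\rho_0$, then $h_{s_0}\le B$, and $h_s\le B(qL+1)/L^2$ for
$s\ne s_0$. By \eqref{eq:qB},
\begin{equation}
\Lambda(h)\le-\log(1-p+pe^{-B})+o(1)=E+o(1).
\end{equation}
If $\rho\ge\rho_0$, then $h_{s_0}\le-\rho\bigl((1-q)L-2\bigr)\log2$. Let $Q$
give mass $q'=(qL+1)/(L-1)$ to $s_0$ and be proportional to $P_S$ elsewhere.
Then $Q\cdot h\le0$, and Jensen's inequality gives
\begin{equation}
\Lambda(h)\le D(Q\|P_S)+Q\cdot h\le\Db(q'\|p)=E+o(1).
\end{equation}
Both estimates are uniform in $\rho$, so $\Esp(R')\le E+o(1)$. For large $L$
and all $\rho\ge1$, we also have $\Lambda(h)\le\log(1/p)+h_{s_0}<0$. Therefore
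$\Er(R')=\Esp(R')$ and $R>\Rcr$, and \eqref{eq:Ec} gives
\begin{equation}\label{eq:csmall}
\Ec(R)\le\Esp(R')\le E+o(1).
\end{equation}

Given a prescribed bound $\bar E>0$ on $\Ec(R)$, apply \eqref{eq:nclarge} and
\eqref{eq:csmall} with $E<\min\{\bar E,E^*\}$. Letting $L\to\infty$ and then
$E\uparrow\min\{\bar E,E^*\}$ shows that the supremum is at least
$\Phi_p(\bar E)$. By \eqref{eq:single}, it is no larger.
\end{IEEEproof}

\end{document}
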